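# Sliding Window Space Thresholds for Lipschitz Diversity Objectives

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Diversity maximization asks for $k$ data points that are as spread out as possible. Borassi, Epasto, Lattanzi, Vassilvitskii and Zadimoghaddam (PODS 2019) gave a summary of $O(k^2\log^2\Delta)$ points that contains a $(1/5-\epsilon)$-approximate solution for the last $w$ points of a metric stream of aspect ratio $\Delta$. Its analysis uses two facts about the objective: it is Lipschitz, and it is at least the smallest pairwise distance.

We prove that, for the class of objectives with these two properties, the constant $1/5$ is optimal in space $\mathrm{poly}(k,\log w,\log\Delta)$. We also determine the cost of improving it. For long enough windows, and up to logarithmic factors, the worst-case space over the class is $k^{\Theta(\log k)}$ for ratios strictly between $1/5$ and $1/4$, and $2^{\Theta(k)}$ for ratios strictly between $1/4$ and $1/3$.

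The upper bounds are deterministic, cover the whole class with one summary, and allow unlimited query time. The lower bounds hold for arbitrary randomized algorithms, even if they only estimate the optimum. They use specially constructed objectives that are monotone in the distances.

## 1 INTRODUCTION

A sliding window algorithm reads a stream and answers questions about its last $w$ elements, in far less space than these elements occupy [5]. Selection problems are delicate in this model, because an element kept to represent others may expire before they do.

**Diversity in Sliding Windows.** Borassi et al. [1] handle this difficulty for ten diversity measures. At each scale $\mu$, they either find $k$ points at mutual distance at least $\mu$, or cover the window by a few balls of radius $\mu$ and remember the newest points of each ball. Replacing an optimal point by a remembered one moves it by at most $2\mu$, so each distance changes by at most $4\mu$. Balancing the two outcomes gives the ratio $1/5$.

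The argument is very general. The objective only has to be Lipschitz and at least the minimum pairwise distance. We call such objectives *admissible* (Definition 3.1). The authors of [1] ask for tighter constants and for lower bound techniques, and we address both questions for this class.

**Our Results.** Table 1 gives the trade-off between space and approximation.

| Constant ratio $\gamma$ | Sufficient for all admissible objectives (words) | Necessary for some admissible objective |
|---|---|---|
| $0<\gamma<1/5$ | $O(k^2\log\Delta)$ | $\Omega(k^2)$ stored points, if $w\ge k^2$ |
| $1/5<\gamma<1/4$ | $k^{O(\log k)}\log\Delta$ | $k^{\Omega(\log k)}$ bits, if $w\ge k^{\log k}$ |
| $1/4<\gamma<1/3$ | $2^{O(k)}\log\Delta$ | $2^{\Omega(k)}$ bits, if $w\ge 2^k$ |

*Table 1: Our bounds, with unlimited query time. The first lower bound assumes that output points are stored. The other two apply to all randomized algorithms.*

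The main result is the lower bound in the second row (Theorem 5.3). It makes no assumption on how memory is used. The metric is known to the algorithm, all distances are integers at most 40, and points have short descriptions. Hence no algorithm with space $\mathrm{poly}(k,\log w,\log\Delta)$ improves on $1/5$ for all admissible objectives.

For shorter windows, the last two lower bounds are capped at $\sqrt w/\mathrm{poly}(k)$. This dependence on $w$ is optimal up to logarithmic factors. The same thresholds govern a task that involves no objective, namely preserving all $k$-point distance patterns of the window (Corollary 5.5).

Our hard objectives are not among the ten measures of [1], and we do not claim that $1/5$ is optimal for any one of those. Our upper bounds apply to all ten.

**Techniques.** To force a loss of $4\mu$, both endpoints of some important pair must be replaced in the worst direction. The stream must therefore drift away from a set of hidden points without ever containing $k$ well separated points. We drive this drift by random graphs placed on the nodes of a binary tree.

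The quasi-polynomial threshold comes from coverings by complete bipartite graphs. Hansel's inequality for such coverings shows that the drift can last for $k^{\Omega(\log k)}$ steps. An online coloring of such coverings gives the matching algorithm.

**Roadmap.** Section 2 discusses earlier work. Section 3 contains the definitions and the algorithms. Section 4 develops the lower bound method, and Section 5 applies it.

## 2 RELATED WORK

**Diversity maximization.** Indyk et al. [10] constructed composable core-sets for the standard diversity measures. Borassi et al. [1] obtained sliding window algorithms for them in general metrics, through an alternative to the histogram frameworks of [2, 5]. Ratios close to one are known for insertion-only streams of bounded doubling dimension [3] and for sliding windows in low-dimensional Euclidean space [7].

**Diameter and $k$-center.** Cohen-Addad, Schwiegelshohn and Sohler [4] approximate the diameter of a window within a factor $3+\epsilon$. In a restricted model of computation, they show that a factor $3-\epsilon$ needs space $\Omega(w^{1/3})$. The diameter is admissible, which is why Table 1 stops at $1/3$.

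Giliberti, Hajiaghayi and Monemizadeh [8] recently showed that 4 is the threshold for $k$-center in the distance-oracle model. Their separated covers also yield a ratio $1/4-\epsilon$ in polynomial space for the particular measure remote-edge.

The lower bounds of [4, 8] are the closest to ours, and we borrow the idea of hiding points in the part of the stream where the window will begin. Those proofs restrict access to the metric. Ours cannot, since every point is fully revealed on arrival.

**Other ingredients.** Keeping two phases and $k$ recent representatives is from [1], and a related scheme appears in [4]. Backward scans of blocks are used in [6, 8]. Lemma 3.4 is an online form of a halving argument familiar from piercing boxes [11] and from the clique versus independent set problem [13]. Drift at every dyadic scale also underlies the prediction lower bounds of [12].

## 3 A GENERAL APPROACH TO DIVERSITY SUMMARIES

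Logarithms are to base 2. Distinct stream points are at distance in $[1,\Delta]$, where $\Delta\ge2$. The active window is $W$, and $|W|\ge k\ge2$. A word holds a point, a distance or a timestamp. We write $\mathrm{sep}(Y)$ for the minimum pairwise distance in $Y$, and $\rho(X)$ for the maximum of $\mathrm{sep}(Y)$ over $k$-subsets $Y\subseteq X$.

**Definition 3.1 (Admissible objective).** *A function $f$ on $k$-point metric spaces is admissible if:*

1. *$|f(Y)-f(Y')|\le E$ whenever some bijection from $Y$ to $Y'$ changes every distance by at most $E$;*
2. *$f(Y)\ge\mathrm{sep}(Y)$.*

*It is monotone if increasing distances never decreases it.*

The first condition implies Property 1 of [1, Section 4.2], and the second is Property 2 there. Any minimum of averages of pairwise distances is admissible, and the normalized measures of [1] have this form. Let $\mathrm{OPT}(X)$ be the maximum of $f$ over $k$-subsets of $X$.

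**Definition 3.2 (Error of a summary).** *A set $Z\subseteq W$ has error at most $E$ if, for all distinct $o_1,\dots,o_k\in W$, there are distinct $p_1,\dots,p_k\in Z$ with $|d(p_i,p_j)-d(o_i,o_j)|\le E$ for all $i,j$.*

**Constructing the summary.** Fix a scale $\mu$. We cut the stream into phases, each with its own *anchors*. An arriving point is assigned to an anchor of the current phase within distance $\mu$. If there is none, it becomes an anchor and is assigned to itself. Its *references* are the anchors of the preceding phase and the anchors that the current phase now has.

A *labeling rule* then gives the point a label, and different phases use different labels. The rule has *tolerance* $\tau$ if any two points $p,p'$ with the same label have the same anchor and satisfy
$$|d(p,a)-d(p',a)|\le\tau\mu\quad\text{for every reference }a\text{ of }p.$$

A phase ends when it has $k$ anchors, or when the rule exhibits $k$ of its points at mutual distance greater than $\mu$. In either case these $k$ points are its *certificate*. For the current and preceding phases, we store the anchors, the certificate if there is one, and the $k$ newest points of each label.

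**Lemma 3.3.** *Let $Z$ be the set of stored points in $W$. Either $Z$ contains $k$ points at mutual distance greater than $\mu$, or $Z$ has error at most $(2+\tau)\mu$.*

*Proof.* If $W$ contains the whole preceding phase, then $Z$ contains its certificate. Otherwise $W$ lies within the stored phases. Take $o_1,\dots,o_k\in W$ in order of arrival. If $\ell$ of them have a given label, then the $\ell$ newest points with that label are in $Z$. So we can choose distinct $p_i\in Z$ with the same labels as the $o_i$.

Let $i<j$, and let $a$ be the common anchor of $o_i$ and $p_i$. It is a reference of $o_j$. Consecutive terms of
$$d(o_i,o_j),\quad d(a,o_j),\quad d(a,p_j),\quad d(p_i,p_j)$$
therefore differ by at most $\mu$, $\tau\mu$ and $\mu$. ∎

Labeling by anchor has tolerance 2. To get tolerance near 1 we use the next lemma. A *cut* is a pair of disjoint sets of points, called its low and high sides. It *separates* two points that lie on opposite sides.

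**Lemma 3.4.** *Fix $N\ge1$ cuts whose sides can be tested for membership. For every $j\ge0$ there is an online procedure $P_j$, using $O((4N)^j)$ words, that labels points until it possibly stops, such that:*

*(i) it uses at most $(4N)^j$ labels;*

*(ii) no cut separates two points with the same label;*

*(iii) if it stops, it returns $2^j$ of its input points, every two of which are separated by a cut.*

*Proof.* The procedure $P_0$ labels its first point, returns it, and stops.

The procedure $P_j$ has a default label. For each cut it has an *active* side, initially the low one, and a copy of $P_{j-1}$ with its own labels. A point in no active side gets the default label. Any other point is passed to the copy of one cut whose active side contains it. If that copy stops, there are two cases.

- If the low side was active, we save the returned points, activate the high side, start a new copy for this cut, and switch to a new default label.
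- If the high side was active, we stop and return the points returned for both sides.

Property (iii) follows by induction, since the cut separates the two returned sets. Points sharing a default label all avoid the same side of every cut, so (ii) also follows by induction.

There are at most $2N$ copies and $N+1$ default labels. The number of labels thus satisfies $L_j\le2NL_{j-1}+N+1\le4NL_{j-1}$. The space satisfies $S_j\le NS_{j-1}+O(N2^j)$. ∎

**Theorem 3.5 (Upper bounds).** *Fix a constant $\epsilon\in(0,1/5)$. One can deterministically maintain a set $Z\subseteq W$ of error at most $(b+\epsilon)\rho(Z)$, where:*

*(a) $b=4$, in $O(k^2\log\Delta)$ words;*

*(b) $b=3$, in $k^{O(\log k)}\log\Delta$ words;*

*(c) $b=2$, in $\min\{2^{O(k)},O(k^2\sqrt w)\}\cdot\log\Delta$ words.*

*For every admissible objective, $\mathrm{OPT}(Z)\ge(\frac1{b+1}-\epsilon)\,\mathrm{OPT}(W)$.*

*Proof.* Let $\eta=\epsilon/10$. We use the scales $1,(1+\eta),(1+\eta)^2,\dots$, up to the first one that is at least $\Delta$. We also store the last $k$ points. Let $Z$ consist of all stored points in $W$.

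At the smallest scale $\mu\ge\rho(Z)$, the first outcome of Lemma 3.3 is impossible, and $\mu\le(1+\eta)\rho(Z)$. So tolerance at most $b-2+\eta$ gives the stated error. The ratio then follows from
$$\mathrm{OPT}(W)\le\mathrm{OPT}(Z)+(b+\epsilon)\rho(Z)\le(b+1+\epsilon)\,\mathrm{OPT}(Z).$$

For (a), label each point by its anchor. For the other parts, divide a phase into at most $k^2$ *cells*, each consisting of points with the same anchor $a_0$ and the same references. There are at most $2k$ references. Within a cell, $d(p,a)$ lies in $I_a=[d(a_0,a)-\mu,\ d(a_0,a)+\mu]$.

For (b), take a grid in $I_a$ with spacing at most $\eta\mu$, including both endpoints. For each reference $a$ and grid value $\theta$, form the cut with sides
$$\{p:d(p,a)\le\theta\}\quad\text{and}\quad\{p:d(p,a)>\theta+\mu\}.$$
There are $O(k)$ cuts, and separated points are more than $\mu$ apart. If $d(p',a)-d(p,a)>(1+\eta)\mu$, then the first grid value at or above $d(p,a)$ gives a cut separating $p$ from $p'$. Running $P_{\lceil\log k\rceil}$ in each cell therefore gives tolerance $1+\eta$, and provides a certificate if it stops.

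For the first bound in (c), label a point by its cell and by its distances to the references, rounded down to the grid. This has tolerance $\eta$ and uses $2^{O(k)}$ labels.

For the second bound in (c), cut the stream into blocks of length $\lceil\sqrt w\rceil$ and store the unfinished block. Scan each finished block from newest to oldest, once per scale. Keep a point unless $k$ points already kept in this scan lie within distance $\mu$ of it, and stop after keeping $k^2$ points. Discard expired blocks.

Suppose a scan has $k^2$ kept points in $W$. Greedy coloring splits them into $k$ classes with mutual distances greater than $\mu$, and one class has at least $k$ points. If no scan at scale $\mu$ has that many, every point of $W$ is stored or has $k$ newer stored points within distance $\mu$. We can then replace the unstored members of any $k$-tuple one at a time by unused neighbors, with error at most $2\mu$. This is the conclusion of Lemma 3.3 with $\tau=0$. ∎

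Running an offline $\zeta$-approximation on $Z$, in place of exhaustive search, multiplies these ratios by $\zeta$.

## 4 A GENERAL APPROACH TO LOWER BOUNDS

An algorithm keeps $B\ge1$ bits between arrivals. It knows the metric and the current time, but not the length of the stream. Computation and access to a random string are free. It is a *$\gamma$-estimator* if, on every stream, its final output lies in $[\gamma\,\mathrm{OPT}(W),\mathrm{OPT}(W)]$ with probability at least $2/3$. An algorithm that returns a $\gamma$-approximate solution gives an estimator by evaluating $f$.

### 4.1 The Objective

Our metrics have integer distances, and their points form the following groups:

- $n\ge4$ *clusters*, each of diameter at most 3;
- one group of *fillers*, at mutual distance 1;
- *witnesses*, each of which is a group by itself and names a pair of clusters.

Points of different clusters are at distance in $[28,32]$. A witness is at distance 40 from the points of the two clusters it names. All other distances between groups are 20. Every point carries its arrival time, so all arrivals are distinct points.

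Distances between groups lie in $[20,40]$. The triangle inequality therefore holds provided that each cluster is a metric space and
$$|d(p,x)-d(p',x)|\le d(p,p')\tag{1}$$
whenever $p,p'$ are in one cluster and $x$ is in another.

**Definition 4.1.** *Let $n+K\le k$ and $c\in\{4,5\}$. A placement in $Y$ consists of distinct points $y_1,\dots,y_n,q_1,\dots,q_K\in Y$ and pairs $e_1,\dots,e_K\subseteq[n]$. Its slack is the smallest of the numbers*

- *$d(y_u,y_v)-28$, for $u\ne v$;*
- *$d(q_i,y_u)-40$, for $i\in[K]$ and $u\in e_i$;*
- *$d(y_u,y_v)-32$, for $\{u,v\}\in\{e_1,\dots,e_K\}$.*

*Let $f_{n,K,c}(Y)$ be the larger of $\mathrm{sep}(Y)$ and $c$ plus the maximum slack of a placement in $Y$.*

This objective is built from distances by shifts, minima and maxima, and it is at least $\mathrm{sep}$. So it is admissible and monotone. A *transversal* consists of one point of $W$ from each cluster.

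**Lemma 4.2.** *Suppose that $\rho(W)=1$ and that $W$ contains exactly $K$ witnesses. Let $\Gamma$ be the set of pairs they name.*

*(i) If some transversal has distance 32 on every pair of $\Gamma$, then $\mathrm{OPT}(W)\ge c$.*

*(ii) If every transversal has distance at most $33-c$ on some pair of $\Gamma$, then $\mathrm{OPT}(W)=1$.*

*Proof.* In (i), the transversal and the witnesses form a placement of slack 0. Extend it to $k$ points arbitrarily.

In (ii), a value above 1 requires a placement of slack greater than $1-c\ge-4$. Its points $y_u$ are more than 24 apart, so they lie in different groups and none is a filler. None is a witness either, because a witness is that far from only two groups and $n\ge4$. Hence they form a transversal.

Each $q_i$ is more than 36 away from both points indexed by $e_i$, so it is a witness naming their clusters. The $q_i$ are distinct, so they include every witness. Thus the transversal has distance greater than $33-c$ on every pair of $\Gamma$, a contradiction. ∎

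### 4.2 The Stream

Let $m=2^t$ satisfy $m\ge n^2$ and $4nm^2\le w$. Take a complete binary tree with leaves $1,\dots,m$, and give its internal nodes independent, identically distributed *secrets*. Let $\Xi$ be the list of secrets. An ancestor of leaf $j$ belongs to $\mathrm{past}(j)$ if $j$ is in its right subtree, and to $\mathrm{fut}(j)$ otherwise. Two facts are immediate.

- **(T1)** If $j\le J$, then $\mathrm{past}(j)\cap\mathrm{fut}(J)=\emptyset$.
- **(T2)** If $j>J$, then the lowest common ancestor of $j$ and $J$ is in $\mathrm{past}(j)\cap\mathrm{fut}(J)$.

The stream begins with $m$ *slots*, one per leaf. Slot $j$ has two halves of equal length. One half consists of fillers. The other consists of $n'\le n$ *runs*, where run $u$ has $m$ points of cluster $u$. An independent fair bit $\beta_j$ decides the order, with the runs coming second if $\beta_j=1$.

A point in a run of slot $j$ is generated from values assigned to the ancestors of $j$, using fresh coins. Each application specifies how. There are two kinds of points.

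- An *ordinary* point uses the true secrets on $\mathrm{past}(j)$, and its own independent resampled copies on $\mathrm{fut}(j)$.
- A *planted* point uses the true secrets on both.

We first fill all runs with ordinary points. We then choose a uniform slot $J$ and overwrite one uniform position in each of its runs by a planted point.

After the slots comes a *tail* of at most $2m$ points, which includes the witnesses. The stream so far has length less than $w$. Finally we append fillers until the window begins with the second half of slot $J$. If $\beta_J=1$, the window contains the planted points. If $\beta_J=0$, it contains only the runs of later slots.

We show that small memory cannot tell these cases apart. In the next two lemmas the random string is fixed, and distance between distributions means total variation distance.

**Lemma 4.3.** *Let $(x,\xi)$ be independent of the memory state $\sigma$, and let $x$ have law $\nu$. Starting from $\sigma$, read $m$ fresh independent samples of $\nu$. Overwriting a uniformly chosen sample by $x$ changes the joint law of the resulting state and $\xi$ by at most $\sqrt{B/m}$.*

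*Proof.* In the overwritten experiment, let $R$ be the chosen position, $x_1,\dots,x_m$ the points read, and $\sigma'$ the resulting state. The $x_i$ are independent samples of $\nu$, jointly independent of $(\sigma,R)$. Also, $\sigma'$ and $\xi$ are independent given $x$. In terms of mutual information,
$$I(\sigma';\xi)\le I(\sigma';x,R)=\frac1m\sum_{i=1}^mI(\sigma';x_i)\le\frac Bm.$$
Without overwriting, the state has the same marginal law and is independent of $\xi$. Pinsker's inequality completes the proof. ∎

**Lemma 4.4.** *Let $M$ be the memory state after the last slot. The laws of $(M,J,\Xi)$ given $\beta_J=0$ and given $\beta_J=1$ are at distance at most $(2n+2)\sqrt{B/m}$.*

*Proof.* Condition on $J$, on all the bits $\beta_j$, and on the secrets outside $\mathrm{fut}(J)$. Let $\xi$ be the remaining secrets. We undo the planting one run at a time, from first to last.

When we reach run $u$, all earlier runs contain only ordinary points. By (T1), the state before run $u$ is independent of $\xi$ and of the planted point $x$ of this run. Averaged over $\xi$, the point $x$ has the law of an ordinary point of the run. So Lemma 4.3 applies. The rest of the execution is the same randomized function of the state and $\xi$ in both experiments. Undoing all the planting thus changes each of the two laws by at most $n\sqrt{B/m}$.

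Let $M^\circ$ be the state after the last slot when nothing is planted. Now $J$ is independent of $(M^\circ,\Xi,\beta_1,\dots,\beta_m)$, so
$$I(M^\circ,J,\Xi;\,\beta_J)=\frac1m\sum_{j=1}^mI(M^\circ;\beta_j\mid\Xi)\le\frac Bm.$$
Since $\beta_J$ is a fair bit, Pinsker's inequality puts the two conditional laws of $(M^\circ,J,\Xi)$ within $2\sqrt{B/m}$ of each other. The triangle inequality gives the claim. ∎

## 5 APPLICATIONS OF THE APPROACH

Throughout this section $k$ is large, $w\ge k$, and $o(1)$ refers to $k\to\infty$.

### 5.1 Ratios Above 1/5

Set
$$h=\lfloor(k/2)^{1/28}\rfloor,\qquad n=n'=h^{14},\qquad K=n^2,\qquad \delta=h^{-9},\qquad \kappa=h^{-2}.$$
We use the objective $f_{n,K,5}$ and require $t\le(\log h)^2/4$.

**The metric.** A point of cluster $u$ carries a vector $r\in\{-1,0,1\}^n$ with $r_u=0$. For distinct points, define
$$d\big((u,r),(v,r')\big)=\begin{cases}\max\{1,\|r-r'\|_\infty\}&\text{if }u=v,\\ 30+r_v+r'_u&\text{if }u\ne v.\end{cases}$$
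Distances within a cluster are 1 or 2, and (1) holds. A point is described by $O(k+\log w)$ bits.

**The points.** Each secret is a random graph on $[n]$ whose edges are present independently with probability $\delta$. To generate a point of cluster $u$ in slot $j$, toss for each $v\ne u$ a coin that shows heads with probability $\kappa$. Then set:

- $r_v=1$ if $uv$ is an edge of a graph assigned to $\mathrm{fut}(j)$;
- otherwise, $r_v=-1$ if $uv$ is an edge of a graph assigned to $\mathrm{past}(j)$ and the coin shows heads;
- otherwise, $r_v=0$.

**The tail.** Let $\Gamma$ be the union of the true graphs on $\mathrm{fut}(J)$. The tail has $K$ witnesses naming exactly the edges of $\Gamma$, in a fixed order with repetitions. The graph $\Gamma$ is empty with probability at most $1/m+(1-\delta)^{\binom n2}=o(1)$. In that event all witnesses name $\{1,2\}$.

The planted points have distance 32 on every edge of $\Gamma$. We first show that later points always lose the full amount 4 on some edge.

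**Lemma 5.1.** *With probability $1-o(1)$, every choice of one point per cluster from the slots after $J$ has distance 28 on some edge of $\Gamma$.*

*Proof.* Fix $J$. For each $u$, fix a slot $j_u>J$ and a position in its run $u$, and let $p_u$ be the point there. There are at most $m^{2n}=2^{2tn}$ such choices. By (T2) and the pigeonhole principle, there are a node $z\in\mathrm{fut}(J)$ and a set $U$ of at least $n/t$ clusters such that $z\in\mathrm{past}(j_u)$ for all $u\in U$.

For distinct $u,v\in U$, consider the event that all of the following hold:

- $uv$ is in the true graph at $z$;
- $uv$ is in none of the at most $2t$ resampled graphs of $p_u$ and $p_v$;
- the coin of $p_u$ for $v$ and the coin of $p_v$ for $u$ both show heads.

On this event, $uv\in\Gamma$ and $d(p_u,p_v)=28$. Its probability is at least $\delta(1-2t\delta)\kappa^2\ge\delta\kappa^2/2$. Different pairs involve disjoint sets of independent random choices, and $U$ has at least $n^2/(4t^2)$ pairs. So the probability that none of the events occurs is at most
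$$\exp\left(-\frac{\delta\kappa^2n^2}{8t^2}\right)=\exp\left(-\frac{nh}{8t^2}\right).$$
Since $t^3=o(h)$, a union bound over the $2^{2tn}$ choices finishes the proof. ∎

Next we show that the stream contains no large separated set. We use Hansel's inequality [9]: *if complete bipartite graphs cover all edges of the complete graph on $h$ vertices, then their numbers of vertices sum to at least $h\log h$.*

To see why it holds, delete a random side of each bipartite graph. At most one vertex survives. If vertex $i$ lies in $c_i$ of the graphs, this gives $\sum_i2^{-c_i}\le1$, and convexity gives $\sum_ic_i\ge h\log h$.

**Lemma 5.2.** *With probability $1-o(1)$, no cluster has $h$ ordinary points at mutual distance 2. In that case $\rho(W)=1$.*

*Proof.* Fix a cluster $u$ and the positions of $h$ of its ordinary points. For $v\ne u$, define:

- $A_v$, the number of these points that have $uv$ in one of their resampled graphs;
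- $C_v$, the number of these points whose coin for $v$ shows heads;
- $E_v$, the event that $uv$ is in a true graph on the past of one of their slots.

All these variables and events are mutually independent, also across different $v$. Let $X_v=A_v+C_v$ if $E_v$ holds and $A_v\ge1$, and let $X_v=0$ otherwise.

Coordinate $v$ defines a complete bipartite graph between the points with $r_v=1$ and those with $r_v=-1$. If both sides are nonempty, this graph has at most $X_v$ vertices. If the $h$ points are at mutual distance 2, these graphs cover all their pairs, so Hansel's inequality gives $\sum_vX_v\ge h\log h$.

We bound the probability of this by an exponential moment. We have $\Pr[E_v]\le ht\delta$, and
$$\mathbb E\big[h^{C_v}\big]\le(1+h\kappa)^h\le e,\qquad \mathbb E\big[h^{A_v}\mathbf 1_{A_v\ge1}\big]\le(1+ht\delta)^h-1\le2h^2t\delta.$$
The second estimate follows by summing over the possible nonempty sets of points counted by $A_v$. Hence $\mathbb E[h^{X_v}]\le1+2eh^3t^2\delta^2$, and
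$$\mathbb E\Big[h^{\sum_vX_v}\Big]\le\exp(2enh^3t^2\delta^2)=\exp(2et^2/h)\le2.$$

By Markov's inequality, the fixed points are at mutual distance 2 with probability at most $2\cdot2^{-h(\log h)^2}$. There are at most $nm^{2h}\le n2^{h(\log h)^2/2}$ choices of cluster and positions, so the first claim follows by a union bound.

A set with $\mathrm{sep}>1$ then has at most $h-1$ ordinary points and one planted point per cluster, at most $K$ witnesses, and at most one filler. Its size is at most $nh+n^2+1<k-1$. ∎

**Theorem 5.3 (The threshold at 1/5).** *There is an absolute constant $a>0$ with the following property. For every sufficiently large $k$ there is a monotone admissible objective such that, for all $w\ge k$ and $\gamma>1/5$, every $\gamma$-estimator needs*
$$\Omega\big(k^{-3}\min\{k^{a\log k},\sqrt w\}\big)$$
*bits. This holds in a fixed metric, depending only on $k$ and $w$, with integer distances at most 40.*

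*Proof.* Let $m$ be the largest power of two not exceeding $\min\{2^{(\log h)^2/4},\sqrt{w/(4n)}\}$. Choose $a$ so that $2^{(\log h)^2/4}\ge k^{a\log k}$ for all large $k$. We may assume that $m\ge n^2$, since otherwise the bound is trivial.

By Lemmas 4.2, 5.1 and 5.2, except with probability $o(1)$, the optimum is at least 5 when $\beta_J=1$ and equals 1 when $\beta_J=0$. The output of a $\gamma$-estimator therefore exceeds 1 with probability at least $2/3-o(1)$ in the first case, and at most $1/3+o(1)$ in the second.

The part of the stream after the slots is determined by $(J,\Xi)$. Applying Lemma 4.4 for each random string gives
$$1/3-o(1)\le(2n+2)\sqrt{B/m}.$$
Thus $B=\Omega(m/n^2)$, and the claim follows because $n\le k$. ∎

### 5.2 Ratios Above 1/4

A loss of 3 can be forced for exponentially many steps. One endpoint of a pair loses 2 through the drift of the stream. The other loses 1 because the algorithm learns too late which version of it was needed.

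**Theorem 5.4 (The threshold at 1/4).** *For every sufficiently large $k$ there is a monotone admissible objective such that, for all $w\ge k$ and $\gamma>1/4$, every $\gamma$-estimator needs*
$$\Omega\big(k^{-3}\min\{2^{k/6},\sqrt w\}\big)$$
*bits. This holds in a fixed metric, depending only on $k$ and $w$, with integer distances at most 40.*

*Proof.* Set $K=\lfloor k/6\rfloor$, $n'=2K$ and $n=2K+1$, and use $f_{n,K,4}$. Let $m$ be the largest power of two not exceeding $\min\{2^K,\sqrt{w/(4n)}\}$. As before, we may assume that $m\ge n^2$.

*The metric.* A point of a cluster $u\le2K$ carries two sets $G,P\subseteq[m^5]$ of size at most $t$. Two points of the same such cluster are at distance 2 if $G\cap P'$ or $G'\cap P$ is nonempty, and at distance 1 otherwise. Points of two different such clusters are at distance 30.

A point of cluster $n$ carries a set $D\subseteq[m^5]$ of size at most $t$ and a set $T\subseteq[2K]$ of size $K$. Two such points are at distance 1 if $D=D'$, and at distance 3 otherwise. Finally,
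$$d\big((u,G,P),(n,D,T)\big)=30+\mathbf 1_{u\in T}+\begin{cases}1&\text{if }D\subseteq G,\\-1&\text{if }D\not\subseteq G\text{ and }D\cap P\ne\emptyset,\\0&\text{otherwise.}\end{cases}$$

Each cluster is a metric space. If the last term is $1$ for $(G,P)$ and $-1$ for $(G',P')$, then $G\cap P'\ne\emptyset$, so (1) holds for the clusters $u\le2K$. Changing $T$ alone changes a distance by at most 1, and changing $D$ as well changes it by at most 3. So (1) holds for cluster $n$ too. A point is described by $O(k^2+\log w)$ bits.

*The stream.* Secrets are uniform in $[m^5]$. For a point of slot $j$, the sets $G$ and $P$ consist of the values assigned to $\mathrm{fut}(j)$ and $\mathrm{past}(j)$, respectively.

Let $D$ be the set of true secrets on $\mathrm{fut}(J)$, and let $T^*,T_1,\dots,T_m$ be independent uniform $K$-subsets of $[2K]$. The tail begins with the $m$ points $(n,D,T_i)$. If $\beta_J=1$, a uniformly chosen one of them is overwritten by $(n,D,T^*)$. The tail ends with $K$ witnesses, naming the pairs $\{u,n\}$ for $u\in T^*$.

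*The gap.* Some resampled value equals some true secret with probability at most $ntm^3/m^5=o(1)$. Some $T_i$ equals $T^*$ with probability at most $2^K/\binom{2K}K=o(1)$. Suppose that neither happens.

Ordinary points of the same cluster are then at distance 1. A set with $\mathrm{sep}>1$ has at most two points in each cluster $u\le2K$, one point in cluster $n$, $K$ witnesses and one filler. Its size is at most $5K+2<k-1$, so $\rho(W)=1$.

If $\beta_J=1$, every planted point has $G=D$. For $u\in T^*$, the planted point of cluster $u$ is at distance 32 from $(n,D,T^*)$. Lemma 4.2 gives $\mathrm{OPT}(W)\ge4$.

If $\beta_J=0$, take any transversal. Its point in cluster $n$ has $T\ne T^*$, so there is some $u\in T^*\setminus T$. Its point in cluster $u$ is ordinary and comes from a slot after $J$. By (T2), the set $P$ of this point meets $D$, and its set $G$ contains no true secret. The two points are therefore at distance 29, and Lemma 4.2 gives $\mathrm{OPT}(W)=1$.

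*The memory bound.* In the case $\beta_J=1$, condition on $(J,\Xi)$ and apply Lemma 4.3 with $\xi=T^*$. Omitting the overwriting in the tail changes the law of the output by at most $\sqrt{B/m}$. After this change, the rest of the stream is the same randomized function of $(J,\Xi)$ for both values of $\beta_J$. Lemma 4.4 now gives
$$1/3-o(1)\le(2n+3)\sqrt{B/m},$$
so $B=\Omega(m/n^2)$, as required. ∎

### 5.3 Further Consequences

Both thresholds can be stated without an objective.

**Corollary 5.5.** *Suppose that an algorithm returns, with probability at least $2/3$, a subset of $W$ of error at most $b\,\rho(W)$. If $b<4$, it needs the space stated in Theorem 5.3. If $b<3$, it needs the space stated in Theorem 5.4.*

*Proof.* Take $c=5$ or $c=4$, respectively, and output the optimum over the returned subset. On the hard streams, $\rho(W)=1$ with probability $1-o(1)$. Up to this $o(1)$ term, a successful run outputs at least $c-b>1$ when $\beta_J=1$, and outputs 1 when $\beta_J=0$. The two proofs use nothing more. ∎

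**Remark 5.6 (Scale invariance).** For each fixed $\gamma$, both theorems also hold for an admissible objective that scales linearly with the metric. This objective is not claimed to be monotone, and the bound 40 on distances becomes a constant $L$.

Choose an integer $L\ge200$ with $\gamma c>1+40/L$, and add to the tail one point at distance $L$ from all others. Give each placement an extra distinct point $y_0$, and let $\lambda$ be its distance to the rest of the placement, divided by $L$. Replace each term $d-\theta$ of the slack by $d-(\theta-c)\lambda$. The value of the placement is the minimum of these terms and $c\lambda$, divided by $1+40/L$. The larger of $\mathrm{sep}$ and the best such value is admissible and scales linearly.

A value above 1 forces $\lambda>1/5$. Then $y_0$ is the new point and $\lambda=1$, so the proof of Lemma 4.2 applies, with $c/(1+40/L)$ in place of $c$ in part (i). Our bounds on separated sets leave room for the extra point.

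Finally, we prove the first lower bound of Table 1.

**Proposition 5.7.** *Let $\gamma\in(0,1]$, $k\ge6$ and $w\ge k^2$. There is a monotone admissible objective for which any algorithm that outputs stored points, and is $\gamma$-approximate with probability at least $2/3$, stores $\Omega(k^2)$ points.*

*Proof.* Let $q=\lfloor k/2\rfloor$ and $L>1/\gamma$. Let $f(Y)$ be the larger of $\mathrm{sep}(Y)$ and
$$\max_{y\in Y}\ \max_{Q\subseteq Y\setminus\{y\},\,|Q|=q}\ \min_{p\in Q}\ d(y,p)-L.$$
Stream $q$ groups of $q$ points, with distance 1 within groups and $L$ between groups. Then send one point at distance $2L$ from a uniformly chosen group and $L$ from the others.

A solution has value $L$ if it contains the last point and the whole chosen group, and value 1 otherwise. So, before the last arrival, the expected number of completely stored groups is at least $2q/3$. ∎

## 6 CONCLUSION

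For the class of admissible diversity objectives, the constant $1/5$ of Borassi et al. cannot be improved in space $\mathrm{poly}(k,\log w,\log\Delta)$. On long windows, space $k^{\Theta(\log k)}$ is what it takes to pass $1/5$ and approach $1/4$, and space $2^{\Theta(k)}$ is what it takes to pass $1/4$ and approach $1/3$. A better polynomial-space guarantee for a particular measure must therefore use more than the two properties in Definition 3.1.

Our hard objectives can be made monotone or scale-invariant, but we do not know how to make them both. The classical measures have both properties, and the optimal polynomial-space ratio for that smaller class remains open.

## REFERENCES

[1] M. Borassi, A. Epasto, S. Lattanzi, S. Vassilvitskii, and M. Zadimoghaddam. 2019. Better sliding window algorithms to maximize subadditive and diversity objectives. In *PODS*.

[2] V. Braverman and R. Ostrovsky. 2007. Smooth histograms for sliding windows. In *FOCS*.

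[3] M. Ceccarello, A. Pietracaprina, G. Pucci, and E. Upfal. 2017. MapReduce and streaming algorithms for diversity maximization in metric spaces of bounded doubling dimension. *PVLDB* 10, 5.

[4] V. Cohen-Addad, C. Schwiegelshohn, and C. Sohler. 2016. Diameter and k-center in sliding windows. In *ICALP*.

[5] M. Datar, A. Gionis, P. Indyk, and R. Motwani. 2002. Maintaining stream statistics over sliding windows. *SIAM Journal on Computing* 31, 6.

[6] A. Epasto, S. Lattanzi, S. Vassilvitskii, and M. Zadimoghaddam. 2017. Submodular optimization over sliding windows. In *WWW*.

[7] A. Epasto, M. Mahdian, V. Mirrokni, and P. Zhong. 2022. Improved sliding window algorithms for clustering and coverage via bucketing-based sketches. In *SODA*. arXiv:2110.15533.

[8] J. Giliberti, M. Hajiaghayi, and M. Monemizadeh. 2026. Optimal bounds for sliding-window k-center. arXiv:2612.12019.

[9] G. Hansel. 1964. Nombre minimal de contacts de fermeture nécessaires pour réaliser une fonction booléenne symétrique de n variables. *C. R. Acad. Sci. Paris* 258.

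[10] P. Indyk, S. Mahabadi, M. Mahdian, and V. Mirrokni. 2014. Composable core-sets for diversity and coverage maximization. In *PODS*.

[11] G. Károlyi. 1991. On point covers of parallel rectangles. *Periodica Mathematica Hungarica* 23.

[12] M. Qiao and G. Valiant. 2019. A theory of selective prediction. In *COLT*.

[13] M. Yannakakis. 1991. Expressing combinatorial optimization problems by linear programs. *Journal of Computer and System Sciences* 43, 3.
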